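# Exact OPF Relaxation on Three-phase Radial Networks with Delta Connections: A Priori Conditions and a Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For optimal power flow (OPF) with delta connections, the known guarantee for semi-definite relaxation is conditional: an optimum can be recovered if the relaxed voltage matrix has rank 1. This paper strengthens the relaxation by small matrix inequalities at each delta branch and derives the rank condition from the problem data. Let $D$ be the voltage drop at rated load. If $D$ is below an explicit threshold independent of network size, the new relaxation is exact when every delta power is fixed or has cost curvature of order $D^3$. Without curvature, its gap is $O(D^3)$ per unit of controllable delta capacity. Both cubic orders are optimal unless P = NP. At light loading the standard relaxation is inexact for almost all fixed loads, even if each delta device is replaced by its convex hull.

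## Nomenclature

| Symbol | Meaning |
|---|---|
| $j,\ i,\ e$ | Bus or line, bus-phase pair (node), delta branch |
| $\mathcal P_j,\ \mathcal T_j$ | Lines on the path from $0$ to $j$, subtree rooted at $j$ |
| $z_j,\ y_j,\ J_j$ | Line impedance, shunt admittance, line current |
| $V_i,\ s_i$ | Voltage and wye injection at node $i$ |
| $u_e,\ I_e,\ s_e$ | Voltage, current and power drawn by branch $e$ |
| $\beta_i,\ \beta_e$ | Power ratings |
| $r_e,\ \kappa_e$ | Control radius and cost curvature of branch $e$ |
| $D,\ \theta$ | Loading and loss parameters, see (4) and (5) |
| $W,\ X_j,\ \rho_j$ | Lifts of $VV^{\mathsf H}$, $V_jI_{\Delta,j}^{\mathsf H}$, $I_{\Delta,j}I_{\Delta,j}^{\mathsf H}$ |

## I. Introduction

OPF selects the cheapest operating point of a power network that obeys the AC power flow equations and the operating limits. It is NP-hard [2], [3], but its convex relaxations are exact on single-phase trees under well-understood conditions [4], [5].

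Less is known for unbalanced networks. Semi-definite relaxations for wye connections were introduced in [6], [7]. Zhou, Chen and Low [8] proved exactness when the buses that enter the cost or have binding injection limits are pairwise non-adjacent, subject to sign and regularity conditions.

Zhao, Dall'Anese and Low [9] extended the relaxation to delta connections. Zhou, Zamzam, Low and Sidiropoulos [1, Theorem 1] then showed that an optimal solution with $\operatorname{rank}W=1$ yields a global optimum of OPF. They observed that a nearly rank-1 $W$ gives no control of the recovery error, and they left open the problem of guaranteeing rank 1. Later work added voltage-dependent loads [10] and linear approximations [11]. We know of no earlier a priori exactness condition for delta connections.

This paper proves four results.

1. In a strengthened relaxation, the recovery error is linear in the distance from rank 1, at any loading (Theorem 1).
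2. If $D\le\theta/12$ and the voltage limits are slack or have bounded multipliers, this relaxation is exact when each delta power is fixed or satisfies $\kappa_e\beta_e\ge20D^3/\theta$. With slack limits and no curvature, its gap is at most $20D^3/\theta$ times the controllable delta capacity (Theorem 2, the main result).
3. The strengthening is needed. On lightly loaded feeders without shunts, the hypothesis of [1, Theorem 1] fails for almost all fixed loads (Theorem 3).
4. Neither occurrence of $D^3$ can be improved by a polynomial-time method unless P = NP (Theorem 4). In particular, OPF with delta connections is NP-hard at arbitrarily light loading with slack voltage limits.

Several tools are borrowed. Our key constraint is a small localizing matrix in the sense of moment relaxations [12], [13]. The fixed-point treatment of multiphase power flow follows [14]. Persistence of exactness near a well-behaved instance is the theme of [15]. Theorem 3 shows that it fails for the standard delta relaxation near zero load.

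Section II gives the model and Section III proves the positive results. Section IV proves the negative ones. Section V gives an equivalent branch flow model, and Section VI works out an example.

## II. System Model

### A. Network Structure

The network is a tree on buses $0,\dots,n$, rooted at the slack bus $0$. Line $j$ joins bus $j$ to its parent $p=p(j)$ and has an invertible impedance matrix $z_j$. Each bus carries a subset of its parent's phases, and vectors are restricted or padded with zeros as needed. With $\partial_jV:=V_p-V_j$, the line currents and the admittance matrix are
$$J_j=z_j^{-1}\partial_jV,\qquad Y=\sum_j\partial_j^{\mathsf T}z_j^{-1}\partial_j+\operatorname{diag}(y_j).$$
The slack bus has no shunt or delta branch, and $V_0=V_{\rm ref}=(1,e^{-2\pi\mathrm i/3},e^{2\pi\mathrm i/3})^{\mathsf T}$.

A delta branch $e$ joins two nodes of one bus, labelled $+$ and $-$. Its incidence vector $\gamma_e$ gives $u_e=\gamma_e^{\mathsf T}V=V_+-V_-$. The vector $I_{\Delta,j}$ lists the delta currents at bus $j$. The power flow equations are
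$$s_i=V_i\,\overline{\Big((YV)_i+\sum_e\gamma_{ei}I_e\Big)},\qquad s_e=u_e\bar I_e,\qquad V_0=V_{\rm ref}.\tag{1}$$

Let $d$ collect the *device powers*, that is, all $s_e$ and all non-slack $s_i$. They range over a nonempty convex compact set $\mathcal S$, and $s_0$ ranges over another such set $\mathcal S_0$. Choose ratings $\beta_i\ge0$, $\beta_e>0$, centers $o_e$ and radii $r_e\le\beta_e$ so that on $\mathcal S$
$$|s_i|\le\beta_i,\qquad |s_e|\le\beta_e,\qquad |s_e-o_e|\le r_e.$$
A fixed delta load has $r_e=0$. The OPF problem is
$$\begin{aligned}\text{minimize}\quad&f\\ \text{subject to}\quad&(1),\quad s_0\in\mathcal S_0,\quad d\in\mathcal S,\\ &V_i^{\min}\le|V_i|\le V_i^{\max}\ \text{ at non-slack nodes},\qquad |I_e|\le\beta_e.\end{aligned}\tag{2}$$
The current limit does not appear in [1]. It holds automatically when $|u_e|\ge1$, which is 58% of the nominal value $\sqrt3$. Theorem 2(iii) removes it.

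With $\sigma=\mathbf 1^{\mathsf T}s_0$, the cost is
$$f=g(\sigma,d)+\sum_e\kappa_e|s_e|^2,\tag{3}$$
where $g$ is convex and differentiable and $\kappa_e\ge0$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a matrix, $\|A\|$ is the largest absolute row or column sum. It bounds the spectral norm and the $\infty$-operator norms of $A$ and $A^{\mathsf H}$. Fix numbers $\lambda_j\ge0$, which may be zero except in Assumption 2(b). Put $\zeta_j=\|z_j\|$ and
$$\begin{gathered}m_j'=\max_{i\text{ at }j}\Big(\beta_i+\sum_{e\ni i}\frac{\beta_e}{\sqrt3}\Big),\qquad m_j=m_j'+\|y_j\|+2\lambda_j,\\ M_j=\sum_{k\in\mathcal T_j}m_k,\qquad D=\max_k\sum_{j\in\mathcal P_k}\zeta_jM_j.\end{gathered}\tag{4}$$
Thus $D$ bounds the linearized voltage drop at rated load. We assume $D>0$.

**Assumption 1.** The set $\mathcal S_0$ contains every $s_0$ with $\|s_0\|_\infty\le\frac98\sum_jm_j$. There are $c,\theta>0$ such that, for all these $s_0$ and all $d\in\mathcal S$, the substation price
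$$\varpi=\frac{\partial g}{\partial\operatorname{Re}\sigma}-\mathrm i\frac{\partial g}{\partial\operatorname{Im}\sigma}$$
satisfies $c\le|\varpi|\le1$, and $\alpha=\varpi/|\varpi|$ satisfies
$$\operatorname{Re}(\alpha\,x^{\mathsf H}z_jx)\ge\theta\zeta_j|x|^2\quad\text{for all }j,x.\tag{5}$$

The bound $|\varpi|\le1$ fixes the unit of cost, and (5) forces $\theta\le1$. If $g$ is the active power loss plus any differentiable convex function of $d$, then $\varpi=1$ and (5) says that every line is lossy.

### B. Bus Injection Model

Let $X_e$ be the column of $X_j$ that belongs to branch $e$. The relaxation of [1], [9] has the constraints
$$s_i=(WY^{\mathsf H})_{ii}+\sum_e\gamma_{ei}X_{ie},\qquad s_e=\gamma_e^{\mathsf T}X_e,\tag{6a}$$
$$W\succeq0,\qquad W_{00}=V_{\rm ref}V_{\rm ref}^{\mathsf H},\qquad s_0\in\mathcal S_0,\qquad d\in\mathcal S,\tag{6b}$$
$$(V_i^{\min})^2\le W_{ii}\le(V_i^{\max})^2,\tag{6c}$$
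together with $\mathbf M(j):=\begin{bmatrix}W_{jj}&X_j\\X_j^{\mathsf H}&\rho_j\end{bmatrix}\succeq0$. We call it the *standard relaxation*.

## III. Main Results

In a relaxed point, let $V$ denote the first column of $W$. Then $V_0=V_{\rm ref}$, and $W\succeq VV^{\mathsf H}$ by a Schur complement. Put $u_e=\gamma_e^{\mathsf T}V$ and $w_e=\gamma_e^{\mathsf T}W\gamma_e$. We introduce scalar variables $I_e,\xi_e,\tau_e$ and require
$$\mathbf M(j)\succeq\begin{bmatrix}V_j\\I_{\Delta,j}\end{bmatrix}\begin{bmatrix}V_j\\I_{\Delta,j}\end{bmatrix}^{\mathsf H},\tag{7a}$$
$$\begin{bmatrix}\bar I_e\\s_e\end{bmatrix}\begin{bmatrix}\bar I_e\\s_e\end{bmatrix}^{\mathsf H}\preceq\begin{bmatrix}\rho_{ee}&\bar\xi_e\\\xi_e&\tau_e\end{bmatrix}\preceq\beta_e^2\begin{bmatrix}1&\bar u_e\\u_e&w_e\end{bmatrix},\tag{7b}$$
$$\tau_e-2\operatorname{Re}(s_e\bar o_e)+|o_e|^2\le r_e^2.\tag{7c}$$
By Schur complements these are linear matrix inequalities. The *strengthened relaxation* is
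$$\text{minimize}\quad g(\sigma,d)+\sum_e\kappa_e\tau_e\quad\text{subject to (6), (7)}.\tag{8}$$

The *lift* of a solution of (1) is the point with $W=VV^{\mathsf H}$ and with equality in (7a) and on the left of (7b). Since $(\bar I_e,s_e)=\bar I_e(1,u_e)$, the right inequality of (7b) then reduces to $|I_e|\le\beta_e$. Hence (8) is a relaxation of (2). Its feasible set is compact.

The defects
$$\varepsilon_j=\operatorname{tr}(W_{jj}-V_jV_j^{\mathsf H}),\qquad\eta_e=\tau_e-|s_e|^2$$
are nonnegative and vanish at lifts. By (7c), $\eta_e\le r_e^2$.

### A. Stable Recovery

The first lemma ties the spread of a relaxed current to the spread of its voltage.

**Lemma 1.** Suppose (7b) holds. Let $u^\circ\ne0$ and $I^\circ=\overline{s_e/u^\circ}$, and put
$$\hat\rho_e=\rho_{ee}-2\operatorname{Re}(I_e\overline{I^\circ})+|I^\circ|^2,\qquad\hat w_e=w_e-2\operatorname{Re}(u_e\overline{u^\circ})+|u^\circ|^2.$$
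Then $|u^\circ|\sqrt{\hat\rho_e}\le\beta_e\sqrt{\hat w_e}+\sqrt{\eta_e}$.

*Proof.* Border the middle matrix of (7b) with first column $(1,\bar I_e,s_e)^{\mathsf T}$. By the left inequality, the result is the Gram matrix of three row vectors $g_0,g_1,g_2$. Testing the right inequality with the row $(u^\circ,-1)$ gives $|u^\circ g_1-g_2|^2\le\beta_e^2\hat w_e$. Also $|g_1-\overline{I^\circ}g_0|^2=\hat\rho_e$ and $|g_2-s_eg_0|^2=\eta_e$. Apply the triangle inequality to
$$u^\circ(g_1-\overline{I^\circ}g_0)=(u^\circ g_1-g_2)+(g_2-s_eg_0).\qquad\blacksquare$$

**Theorem 1.** Take any feasible point of (8) and a branch $e$ at bus $j$ with $u_e\ne0$. Replacing $X_e$ by its physical value $V_js_e/u_e$ preserves $s_e=\gamma_e^{\mathsf T}X_e$. It changes the power balance at each terminal of $e$ by at most
$$\frac{|V_j|}{|u_e|^2}\Big(\sqrt2\,\beta_e\varepsilon_j+\sqrt{\varepsilon_j\eta_e}\Big).$$
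If the point is optimal and $\operatorname{rank}W=1$, then its powers and $(V,I)$ are globally optimal for (2).

*Proof.* Put $C=X_e-V_j\bar I_e$, and apply Lemma 1 with $u^\circ=u_e$. Then $\hat w_e\le2\varepsilon_j$, and (7a) gives
$$|C|^2\le\varepsilon_j(\rho_{ee}-|I_e|^2)\le\varepsilon_j\hat\rho_e.$$
Since $s_e=u_e\bar I_e+\gamma_e^{\mathsf T}C$, both terminal entries of $X_e-V_js_e/u_e$ equal $(V_+C_--V_-C_+)/u_e$. This has modulus at most $|V_j||C|/|u_e|$, which proves the bound.

If $\operatorname{rank}W=1$, then $W=VV^{\mathsf H}$ and $C=0$ for every branch, so (1) holds. By (7b), $|I_e|\le\beta_e$ and $|s_e|^2\le\tau_e$. The point is therefore feasible for (2), with cost at most the value of (8). $\blacksquare$

The last assertion is the counterpart of [1, Theorem 1]. The error bound has no analogue for the standard relaxation; see Section VI.

### B. A Priori Exactness

**Assumption 2.** One of the following holds.

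(a) $V_i^{\min}\le1-\frac98D$ and $V_i^{\max}\ge1+\frac98D$ at all non-slack nodes.

(b) Problem (8) is feasible, and the upper and lower limits in (6c) have Lagrange multipliers $\mu^+,\mu^-\ge0$ with $|\mu_i^+-\mu_i^-|\le c\lambda_j$ for each node $i$ at bus $j$.

In (b), being Lagrange multipliers means that the value of (8) is unchanged when (6c) is deleted and
$$\operatorname{pen}(W)=\sum_i\mu_i^+\big(W_{ii}-(V_i^{\max})^2\big)+\sum_i\mu_i^-\big((V_i^{\min})^2-W_{ii}\big)$$
is added to the cost. Case (a) involves only the data, while case (b) allows binding limits.

Let $\mathcal B$ be the set of $V$ with $V_0=V_{\rm ref}$ and $\|V_j-V_{\rm ref}\|_\infty\le\frac98D$ for all $j$. Lemma 2 below shows that for each $d$, (1) has exactly one solution with $V\in\mathcal B$. We call it the *nominal solution*.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $D\le\theta/12$. Put
$$\Lambda=\sum_e\Big(\frac{20D^3}{\theta\beta_e}-\kappa_e\Big)_+r_e^2.$$

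(i) If $\Lambda=0$, every optimal solution of (8) is the lift of a global optimum of (2). In particular, $W$ and all $\mathbf M(j)$ have rank 1.

(ii) Under Assumption 2(a) and for any $\Lambda$, the nominal solution for an optimal $d$ of (8) is feasible for (2). Its cost exceeds the value of (8) by at most $\Lambda$.

(iii) If $D\le\theta/72$, both statements remain true when the current limit is deleted from (2).

The proof compares a relaxed point with the nominal solution that has the same device powers. Fix $d$ within the ratings, a unit complex number $\alpha$ satisfying (5), and real numbers $\mu_i$ with $|\mu_i|\le\lambda_j$ for $i$ at $j\ne0$. Define
$$\Phi=\operatorname{Re}(\alpha\sigma)+\sum_i\mu_iW_{ii}.$$

Take complex prices $\pi_i,\nu_e$, with $\pi_i=\alpha$ at the slack bus. Put $\Pi=\operatorname{diag}(\pi)$, $\psi_e=\Pi\gamma_e-\nu_e\gamma_e$ and $L=\sum_{j\ge1}L_j$, where
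$$L_j=\operatorname{Re}\Big[(z_j^{-1}\partial_jV)^{\mathsf H}\partial_j\Pi V+(y_jV_j)^{\mathsf H}\Pi_jV_j+\sum_{e\text{ at }j}\psi_e^{\mathsf T}V\bar I_e\Big]+\sum_{i\text{ at }j}\mu_i|V_i|^2.$$
This quadratic form extends linearly to $(W,X)$. Whenever (6a) holds,
$$L=\Phi+\operatorname{Re}\sum_{i\text{ non-slack}}\pi_is_i-\operatorname{Re}\sum_e\nu_es_e.\tag{9}$$

**Lemma 2.** Let $D\le1/12$. Then (1) has a unique solution $(V^\circ,I^\circ)$ with $V^\circ\in\mathcal B$, and $\|J_j^\circ\|_\infty\le\frac98M_j$. There are prices for which $L$ is stationary at $(V^\circ,I^\circ)$ with respect to $I$ and the non-slack voltages, and
$$\begin{gathered}|\pi_i-\alpha|\le3D,\qquad\|\partial_j\pi\|_\infty\le3.25\,\zeta_jM_j,\\ \|\psi_e\|_\infty\le4.3D,\qquad\|z_j^{-\mathsf H}\partial_j\Pi V^\circ\|_\infty\le1.5M_j.\end{gathered}\tag{10}$$

*Proof.* On the convex set $\mathcal B$,
$$\tfrac{29}{32}\le|V_i|\le\tfrac{35}{32},\qquad|u_e|\ge\tfrac{8\sqrt3}{9},\qquad|u_e|^{-1}\le0.65.\tag{11}$$
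The current drawn at node $i$ of bus $k$ is
$$N_i(V)=(y_kV_k)_i-\overline{s_i/V_i}+\sum_e\gamma_{ei}\overline{s_e/u_e}.$$
After eliminating $I$, the non-slack equations of (1) become
$$V_j=V_{\rm ref}-\sum_{l\in\mathcal P_j}z_l\sum_{k\in\mathcal T_l}N_k(V).\tag{12}$$
By (11), $\|N_k\|_\infty\le\frac98m_k$. Since $|V_i|^{-2}\le1.22$ and $2|u_e|^{-2}\le1.47/\sqrt3$, the map $N_k$ is $1.5m_k$-Lipschitz in the $\infty$-norm. Thus the right side of (12) maps $\mathcal B$ to itself and contracts by a factor $1.5D\le1/8$. This proves the first assertion.

For the prices, write $P=\Pi V^\circ$, so that $P_0=\alpha V_{\rm ref}$. Stationarity in $I_e$ means $\nu_e=\gamma_e^{\mathsf T}P/u_e^\circ$. Stationarity in $V_i$ then means
$$(Y^{\mathsf H}P)_i+\overline{P_is_i/(V_i^\circ)^2}-\sum_e\gamma_{ei}\overline{(\gamma_e^{\mathsf T}P)s_e/(u_e^\circ)^2}+2\mu_iV_i^\circ=0.$$
This has the form (12) with source $\alpha V_{\rm ref}$ and impedances $z_l^{\mathsf H}$. The drawn current is $(y_k^{\mathsf H}P_k)_i$ plus the last three terms.

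On the set $\|P_j-\alpha V_{\rm ref}\|_\infty\le1.5D$, this current is at most
$$\tfrac98\|y_k\|+1.38\beta_i+1.45\sum_{e\ni i}\beta_e/\sqrt3+2.2\lambda_k\le1.5m_k.$$
It is also $1.5m_k$-Lipschitz in $P$. So there is a unique solution in that set, and it satisfies the last bound in (10).

The other bounds follow from (11). First,
$$|\pi_i-\alpha|\le\tfrac{32}{29}\big(\tfrac32+\tfrac98\big)D\le3D,$$
and hence $|\pi_i|\le1.25$. Second, entrywise, $\partial_j\pi=(\partial_jP-\pi_j\partial_jV^\circ)/V_p^\circ$, and $\frac{32}{29}(1.5+1.25\cdot\frac98)\le3.25$. Third,
$$\pi_\pm-\nu_e=(\pi_--\pi_+)V^\circ_\mp/u_e^\circ,$$
which has modulus at most $6D\cdot\frac{35}{32}\cdot0.65\le4.3D$. $\blacksquare$

The next lemma is an elementary weighted Hardy inequality on the tree. It is the reason that $n$ does not enter the constants.

**Lemma 3.** For $a_j\ge0$, put $t_j=\sum_{l\in\mathcal P_j}\zeta_la_l$ and $E=\sum_j\zeta_ja_j^2$. Then
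$$\sum_j\zeta_jM_ja_jt_j\le\sum_km_kt_k^2\le DE.$$

*Proof.* The left side equals $\sum_km_k\sum_{j\in\mathcal P_k}\zeta_ja_jt_j$, and $t_j\le t_k$ for $j\in\mathcal P_k$. This gives the first inequality. If $m_k>0$, Cauchy–Schwarz gives $t_k^2\le D\sum_{l\in\mathcal P_k}\zeta_la_l^2/M_l$. Multiply by $m_k$ and sum. $\blacksquare$

Given a relaxed point with device powers $d$, factor
$$(W-VV^{\mathsf H})+(V-V^\circ)(V-V^\circ)^{\mathsf H}=GG^{\mathsf H}.$$
The slack rows of $G$ vanish. Set $A_j=z_j^{-1}\partial_jG$ and $a_j=|A_j|$, and define $t_j$ and $E$ as in Lemma 3. Then $|G_j|\le t_j$. In particular, $E=0$ implies $V=V^\circ$ and $W=V^\circ V^{\circ\mathsf H}$.

**Lemma 4.** Let $D\le\theta/12$. Every point with device powers $d$ that satisfies (6a), (6b) and (7) obeys
$$\Phi-\Phi^\circ\ge\frac{\theta}{30}E-\frac{20D^3}{\theta}\sum_e\frac{\eta_e}{\beta_e}.$$

*Proof.* Put $\hat X_e=X_e-V_j\overline{I_e^\circ}-V_j^\circ\bar I_e+V_j^\circ\overline{I_e^\circ}$, and expand $L$ about $(V^\circ,I^\circ)$. The terms linear in $(V-V^\circ,I-I^\circ)$ vanish by stationarity. Hence (9) gives $\Phi-\Phi^\circ=\sum_jQ_j$, where
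$$\begin{aligned}Q_j={}&\operatorname{Re}\operatorname{tr}\big[A_j^{\mathsf H}\Pi_pz_jA_j+A_j^{\mathsf H}(\Pi_p-\Pi_j)G_j+(y_jG_j)^{\mathsf H}\Pi_jG_j\big]\\&+\sum_{i\text{ at }j}\mu_i|G_i|^2+\operatorname{Re}\sum_{e\text{ at }j}\psi_e^{\mathsf T}\hat X_e.\end{aligned}$$
By (5) and (10), the terms other than the last sum total at least
$$(\theta-3D)\zeta_ja_j^2-3.25\,\zeta_jM_ja_jt_j-(1.25\|y_j\|+\lambda_j)t_j^2.$$

For the last sum, let $h_e=|G_+|+|G_-|$ and use Lemma 1 with $u^\circ=u_e^\circ$. We have $\sqrt{\hat w_e}=|\gamma_e^{\mathsf T}G|\le h_e$. Constraint (7a) implies
$$\begin{bmatrix}G_jG_j^{\mathsf H}&\hat X_e\\\hat X_e^{\mathsf H}&\hat\rho_e\end{bmatrix}\succeq0,$$
so $|\hat X_{ie}|\le|G_i|\sqrt{\hat\rho_e}$. As $\psi_e$ is supported on the two terminals,
$$|\psi_e^{\mathsf T}\hat X_e|\le4.3Dh_e\sqrt{\hat\rho_e}\le2.8Dh_e(\beta_eh_e+\sqrt{\eta_e}).$$
Moreover,
$$\sum_{e\text{ at }j}\beta_eh_e^2\le2\sum_{i\text{ at }j}|G_i|^2\sum_{e\ni i}\beta_e\le2\sqrt3\,m_j'\,t_j^2.\tag{13}$$
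Since $2.8D\cdot2\sqrt3<1.25$, we obtain
$$\begin{gathered}Q_j\ge\underline Q_j-2.8D\sum_{e\text{ at }j}h_e\sqrt{\eta_e},\\ \underline Q_j:=(\theta-3D)\zeta_ja_j^2-3.25\,\zeta_jM_ja_jt_j-1.25\,m_jt_j^2.\end{gathered}\tag{14}$$
Lemma 3 gives
$$\sum_j\underline Q_j\ge(\theta-7.5D)E\ge0.375\,\theta E.\tag{15}$$

Finally, the arithmetic-geometric mean inequality gives
$$2.8Dh_e\sqrt{\eta_e}\le\frac{20D^3}{\theta}\frac{\eta_e}{\beta_e}+0.098\,\frac{\theta}{D}\,\beta_eh_e^2.$$
By (13) and Lemma 3, the last terms sum to at most $0.34\,\theta E$. The claim follows because $0.375-0.34>1/30$. $\blacksquare$

Without the current limit, (14) may fail at buses whose line-to-line voltage has collapsed. The following cutoff argument avoids using (14) there.

**Lemma 5.** If $D\le\theta/72$, every solution $(V,I)$ of (1) with device powers $d$ satisfies $\Phi\ge\Phi^\circ$.

*Proof.* Take $G=V-V^\circ$. As before, $\Phi-\Phi^\circ=\sum_kQ_k$. If $t_k<1/3$, then each branch at $k$ has $|u_e|\ge8\sqrt3/9-\sqrt2/3>1$. The lift therefore satisfies (7b) at bus $k$, and (14) gives $Q_k\ge\underline Q_k$.

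Let $R_k$ be the change, from $V^\circ$ to $V$, of
$$\operatorname{Re}\big(\alpha[J_k^{\mathsf H}z_kJ_k+(y_kV_k)^{\mathsf H}V_k]\big)+\sum_{i\text{ at }k}\mu_i|V_i|^2.$$
Using (5), $|J_k^\circ|\le2M_k$ and $|V_k^\circ|\le1.9$, we get at every bus
$$R_k\ge\underline Q_k-4\zeta_kM_ka_k-4m_kt_k.\tag{16}$$

Next we compare $Q$ and $R$ on a subtree. Let $\delta S_j$ be the change in the sending-end power $\operatorname{diag}(V_pJ_j^{\mathsf H})$. Let $K_j$ be the change in $\sum\mu_i|V_i|^2$ over the nodes of $\mathcal T_j$. The device powers are unchanged, so conservation of power gives
$$\sum_{k\in\mathcal T_j}R_k=\operatorname{Re}(\alpha\mathbf 1^{\mathsf T}\delta S_j)+K_j.$$
As in (9), the change in $\sum_{k\in\mathcal T_j}L_k$ is $\operatorname{Re}(\pi_p^{\mathsf T}\delta S_j)+K_j$. This partial sum is stationary in every variable except $V_p$. Subtracting its linear term in $G_p$ gives
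$$\sum_{k\in\mathcal T_j}Q_k=\operatorname{Re}(\pi_p^{\mathsf T}\delta S_j)+K_j-\operatorname{Re}\big[G_p^{\mathsf H}z_j^{-\mathsf H}\partial_j\Pi V^\circ+J_j^{\circ\mathsf H}\Pi_pG_p\big].$$
By Lemma 2, the bracket has modulus at most $5.1M_jt_j$. If $t_p<1/3$, then $|V_p|\le2.3$, and so $\|\delta S_j\|_1\le2.3a_j+2M_jt_j$. In that case
$$\Big|\sum_{k\in\mathcal T_j}(Q_k-R_k)\Big|\le7Da_j+6M_jt_j.\tag{17}$$

Put $\chi_j=(1-3t_j)_+$ and $\chi_0=1$. Since $1-\chi_k=\sum_{j\in\mathcal P_k}(\chi_{p(j)}-\chi_j)$,
$$\sum_kQ_k=\sum_k\big[\chi_kQ_k+(1-\chi_k)R_k\big]+\sum_j(\chi_{p(j)}-\chi_j)\sum_{k\in\mathcal T_j}(Q_k-R_k).$$
Here $1-\chi_k\le3t_k$ and $0\le\chi_p-\chi_j\le3\zeta_ja_j$, and the latter difference vanishes unless $t_p<1/3$. By (16) and Lemma 3, the first sum is at least $\sum_k\underline Q_k-24DE$. By (17) and Lemma 3, the second is at least $-39DE$. With (15), the total is at least $(\theta-70.5D)E\ge0$. $\blacksquare$

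*Proof of Theorem 2.* In case (a), set $\mu^\pm=0$. For any $d\in\mathcal S$, the lift of the nominal solution satisfies all constraints of (8) except possibly (6c), by Lemma 2, (11) and Assumption 1. In case (a) it also satisfies (6c).

Take an optimal solution of (8), with value $f^*$ and device powers $d$. Let $f^\circ$ and $\varpi$ be the cost and the substation price at the nominal solution. Apply Lemma 4 with $\alpha=\varpi/|\varpi|$ and $\mu=(\mu^+-\mu^-)/|\varpi|$. Convexity of $g$, $c\le|\varpi|\le1$ and $0\le\eta_e\le r_e^2$ give
$$\begin{aligned}f^*+\operatorname{pen}(W)-f^\circ-\operatorname{pen}(W^\circ)&\ge|\varpi|(\Phi-\Phi^\circ)+\sum_e\kappa_e\eta_e\\&\ge\frac{c\theta}{30}E-\Lambda.\end{aligned}\tag{18}$$
In case (a) this yields $f^\circ\le f^*+\Lambda$, which is (ii).

In both cases the left side of (18) is nonpositive, because $\operatorname{pen}(W)\le0$ and $f^*\le f^\circ+\operatorname{pen}(W^\circ)$. If $\Lambda=0$, it follows that $E=0$ and $W=W^\circ$. Then (7a) and (6a) give $X_e=V_j^\circ\bar I_e$, $I=I^\circ$ and $s_0=s_0^\circ$.

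The left side of (18) now equals $\sum_e\kappa_e\eta_e$. Each branch has $\kappa_e>0$ or $r_e=0$, so all $\eta_e$ vanish. Lemma 1 gives $\hat\rho_e=0$. The optimal solution is thus a lift, and Theorem 1 gives (i).

For (iii), take a point with cost $f$ that is feasible for (2) apart from the current limit. Compare it with its own nominal solution, using Lemma 5 and convexity of $g$:
$$f\ge f+\operatorname{pen}(VV^{\mathsf H})\ge f^\circ+\operatorname{pen}(W^\circ)\ge f^*.$$
So $f^*$ is also a lower bound for the problem without the limit, and (i) and (ii) carry over. $\blacksquare$

**Remark 1.** The required curvature is small, since $20D^3/\theta<0.012$. For comparison, a tracking cost $|s_e-o_e|^2/(2\beta_e)$ has $\kappa_e\beta_e=1/2$. Wye devices need no curvature. With no curvature at all,
$$\Lambda\le\frac{20D^3}{\theta}\sum_{e:\,r_e>0}\beta_e.$$
The feasible point in (ii) is computed by solving (8) and iterating (12).

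## IV. Limits of Convex Relaxation

### A. Bus-Local Relaxations

Call a relaxation *bus-local* if it minimizes $f$ subject to (6) and constraints $\mathbf M(j)\in\mathcal K_j$. Here $\mathcal K_j$ is any convex set containing the outer products of all $(V_j,I_{\Delta,j})$ that draw admissible delta powers and obey the voltage and current limits. This class includes the standard relaxation, its version with current bounds, and the convex hull of the delta device. It does not include (8), which also uses the block $W_{j0}$.

**Theorem 3.** Consider a network with at least one delta branch, no shunts, symmetric $z_j$, and cost $f=\operatorname{Re}\sigma$. Suppose $D\le\theta/72$, and Assumptions 1 and 2(a) hold with strict slack in the substation and voltage limits. Let $\mathcal S=\{d\}$. For almost every $d$ within the ratings, every bus-local relaxation has value strictly below that of (2), with or without the current limit.

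*Proof.* Take $\alpha=1$ and $\mu=0$. By Lemma 5, the nominal solution is optimal for both versions of (2). Fix a bus $j$ with a delta branch, and put
$$b(d)=\sum_{e\text{ at }j}\overline{I_e^\circ}\,\psi_e.$$

We first show that $b\ne0$ almost everywhere. The two fixed-point maps in Lemma 2 are real-analytic contractions. Hence $b$ is real-analytic on the open polydisc of the positively rated device powers, and one nonzero value suffices.

Load only one branch $e$ at $j$, with a small power $s_e$. Let $Z$ be the restriction of $\sum_{l\in\mathcal P_j}z_l$ to the phases of $j$. Then
$$V_j^\circ=V_{\rm ref}-Z\gamma_eI_e^\circ,\qquad P_j=V_{\rm ref}+Z^{\mathsf H}\gamma_eI_e^\circ+O(|s_e|^2).$$
The vector $v=(Z+Z^{\mathsf H})\gamma_e$ is real, and $v_+-v_->0$ by (5). We have
$$\pi_+-\pi_-=I_e^\circ\big(v_+/V_{{\rm ref},+}-v_-/V_{{\rm ref},-}\big)+O(|s_e|^2).$$
The bracket is nonzero because two reference phases are linearly independent over $\mathbb R$. Thus $\psi_e\ne0$ and $b\ne0$ for small $s_e\ne0$.

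Now fix $d$ with $b\ne0$, and put $h=\bar b$. For $U$ near $V^\circ$ with $U_0=V_{\rm ref}$, a small fixed $\omega>0$, and real $\delta$ near $0$, consider the two bus voltages
$$U_j^\pm=\sqrt{1\pm\omega}\,\Big(U_j\pm\frac{\delta h}{1\pm\omega}\Big).$$
Give each the currents that draw the prescribed delta powers. Both states obey the limits, so the average of their outer products lies in $\mathcal K_j$. The map $X_e(U_j)=s_eU_j/(\gamma_e^{\mathsf T}U_j)$ is invariant under scaling. The average therefore has blocks
$$W_{jj}=U_jU_j^{\mathsf H}+\frac{\delta^2hh^{\mathsf H}}{1-\omega^2},\qquad X_e=X_e(U_j)-\frac{\delta\omega}{1-\omega^2}X_e'(U_j)h+O(\delta^2).$$

Set $W=UU^{\mathsf H}+\delta^2hh^{\mathsf H}/(1-\omega^2)$, and use the physical delta currents at all other buses. The non-slack equations in (6a) are smooth in $(U,\delta)$ and are equivalent to (12) at $\delta=0$. The contraction bound makes their Jacobian in $U$ invertible. The implicit function theorem gives a solution $U=V^\circ+O(\delta)$, which is feasible for the relaxation when $\delta$ is small.

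Direct differentiation gives $\psi_e^{\mathsf T}X_e'(V_j^\circ)h=\overline{I_e^\circ}\psi_e^{\mathsf T}h$, since $\psi_e^{\mathsf T}V^\circ=0$. By (9) and stationarity, the cost of this point is
$$f^\circ-\frac{\delta\omega}{1-\omega^2}|b|^2+O(\delta^2),$$
which is less than $f^\circ$ for small $\delta>0$. $\blacksquare$

On these instances the standard relaxation has no optimal solution with $\operatorname{rank}W=1$, since [1, Theorem 1] would make it exact. Relaxation (8) is exact on all of them.

### B. Optimality of the Cubic Threshold

We use the following consequence of [16]. There is an $\epsilon_0>0$ such that approximating the maximum cut of an $n$-vertex graph of maximum degree 3 within additive error $\epsilon_0n$ is NP-hard.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Fix rationals $D_0\in(0,1/12]$ and $\kappa\in[0,D_0^3/4320]$. Consider star networks with convex quadratic cost that satisfy Assumptions 1 and 2(a), with
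$$\theta=1,\qquad D\le D_0,\qquad\beta_e=r_e=1,\qquad\kappa_e=\kappa.$$
It is NP-hard to approximate the value of (2) on these instances within $c_0D_0^3\sum_e\beta_e$.

*Proof.* We build a leaf whose optimal cost is concave in its delta power. We then use the standard device of forcing binary values by concavity.

Put $R=D_0/3$. Each of $n$ leaves has line impedance $R$ times the identity, wye injections ranging over $|s_i|\le2$, and one branch $ab$ with real power $x\in[-1,1]$. Then $D=R(2+1/\sqrt3)\le D_0$. Take voltage limits $1\pm\frac98D_0$ and substation limits $\|s_0\|_\infty\le3n$.

Charge each leaf the active power sent into its line, plus $\operatorname{Re}[(1+R)s^a+s^b+s^c]-x$. Write its voltages as $V^\phi=V_{\rm ref}^\phi(1+Rv_\phi)$. The power sent is $-\sum_\phi\operatorname{Re}v_\phi$, and
$$s^\phi=\bar v_\phi+R|v_\phi|^2+\gamma_{e\phi}\,xV^\phi/u_e.$$
Up to an additive constant, the leaf cost is therefore $R[q(v-v^\star)+xH(v)]$, where
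$$q(v)=|v|^2+R|v_a|^2,\qquad v^\star=\Big(\frac{-1}{2(1+R)},0,0\Big),\qquad H=\operatorname{Re}\frac{V^a}{V^a-V^b}.$$

Let $\varphi(x)$ be the minimum of this expression over $\mathcal B$. It is a minimum of affine functions, hence concave, and $\varphi(0)=0$. By (11), $H$ is $R$-Lipschitz in $v$ on $\mathcal B$, so any minimizer has $|v-v^\star|\le R$. Its wye injections then have modulus below 2, and it is feasible. Conversely, Lemma 4 shows that passing from a feasible point to its nominal solution does not raise the cost. Thus $\varphi(x)$ is the optimal leaf cost for given $x$, up to the same constant.

To quantify the concavity, start from $v^\star$ and shift $V^b$ by $\pm k$, where $|k|=Rt$ and $t=0.16R$. Both points have $q=t^2$. Their values of $H$ differ by
$$\operatorname{Re}\frac{2kV^a}{u_e^2-k^2},$$
with $V^a$ and $u_e$ evaluated at $v^\star$. The fraction winds once around zero as $\arg k$ varies, so we may make it real and positive. Since $|V^a|\ge0.98$ and $|u_e|^2\le3$, it is then at least $0.64Rt$. Using the smaller value of $H$ for $x=1$ and the larger for $x=-1$ gives
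$$\varphi(1)+\varphi(-1)\le R(2t^2-0.64Rt)\le-R^3/20.$$

Let $\ell$ be the affine function that agrees with $\varphi$ at $\pm1$. Concavity gives $\varphi-\ell\ge\frac{R^3}{40}(1-|x|)$. Since $\kappa\le R^3/160$,
$$F(x):=\varphi(x)-\ell(x)+\kappa(x^2-1)\ge\frac{R^3}{80}(1-|x|),\qquad F(\pm1)=0.$$

Given a graph of maximum degree 3, assign one leaf to each vertex. Add $\kappa x_j^2-\ell(x_j)$ for each leaf, and $\frac{R^3}{960}(x_j+x_l)^2$ for each edge $jl$. The total cost has the form (3) with $\varpi=1$, so $\theta=1$. Up to $n$ times a constant, the optimal value is
$$\min_{x\in[-1,1]^n}\ \sum_jF(x_j)+\frac{R^3}{960}\sum_{jl}(x_j+x_l)^2.$$
Rounding each $x_j$ to a nearest sign raises the second term by at most $\frac{12R^3}{960}\sum_j(1-|x_j|)$, and lowers the first by at least as much. The minimum is therefore $R^3/240$ times the least possible number of uncut edges.

The coefficients of $\ell$ and the additive constant depend only on the fixed $D_0$ and $\kappa$. Replace them by fixed rationals accurate enough to change the value by less than $\epsilon_0nR^3/480$. An approximation within $\epsilon_0nR^3/480$ then gives the maximum cut within $\epsilon_0n$. So $c_0=\epsilon_0/12960$ suffices. $\blacksquare$

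At $\theta=1$, curvature $\kappa_e\beta_e\ge20D^3$ makes (8) exact, while a smaller constant multiple of $D^3$ leaves the problem NP-hard. The case $\kappa=0$ shows that the gap in Remark 1 is optimal up to an absolute factor, unless P = NP.

## V. Model Equivalence

Problem (8) can be written with $O(n)$ matrix inequalities of order at most 7. Use the branch flow variables $\mathbf v_j,S_j,\boldsymbol\ell_j$ of [7], together with vectors $V_j$ and $J_j$. Impose $V_0=V_{\rm ref}$, $\mathbf v_0=V_{\rm ref}V_{\rm ref}^{\mathsf H}$ and
$$V_j=V_p-z_jJ_j,\qquad\mathbf v_j=\mathbf v_p-S_jz_j^{\mathsf H}-z_jS_j^{\mathsf H}+z_j\boldsymbol\ell_jz_j^{\mathsf H},$$
$$\begin{bmatrix}1&V_p^{\mathsf H}&J_j^{\mathsf H}\\V_p&\mathbf v_p&S_j\\J_j&S_j^{\mathsf H}&\boldsymbol\ell_j\end{bmatrix}\succeq0.\tag{19}$$
In (8), drop $W\succeq0$ and replace $W_{jj}$ by $\mathbf v_j$. Replace the diagonal of $WY^{\mathsf H}$ at bus $j$ by
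$$\operatorname{diag}\Big(\mathbf v_jy_j^{\mathsf H}+\sum_{k:\,p(k)=j}S_k-S_j+z_j\boldsymbol\ell_j\Big),$$
omitting the last two terms when $j=0$.

**Proposition 1.** This model and (8) have the same feasible values of their common variables. Hence Theorem 2 applies to both.

*Proof.* The map $(1,V_p,J_j)\mapsto(1,V_p,V_j)$ is linear and invertible. Under $W_{pj}=\mathbf v_p-S_jz_j^{\mathsf H}$, it identifies the balance equations. It also makes (19) congruent to a principal submatrix of $\begin{bmatrix}1&V^{\mathsf H}\\V&W\end{bmatrix}$. So each feasible point of (8) gives a branch flow point.

Conversely, these submatrices and the slack block form a chordal pattern, because the network is a tree. A partial Hermitian matrix with a chordal pattern has a positive semi-definite completion if all its fully specified principal submatrices are positive semi-definite [17]. The leading $2\times2$ block of the completion consists of ones, so its first two columns agree. Thus $V$ is the first column of the completed $W$. $\blacksquare$

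## VI. Numerical Example

Consider one line on phases $a,b$ with impedance $0.05$ times the identity. It feeds a fixed delta load $s_e=1$, the voltage limits are $0.9$ and $1.1$, and $f=\operatorname{Re}\sigma$. Here $\theta=1$, $D\approx0.029$ and $\Lambda=0$, so (8) is exact. The current solves $|I|(\sqrt3-0.1|I|)=1$, and the loss is $0.1|I|^2\approx0.0358$.

In the standard relaxation, take $X_e=(\frac12,-\frac12)^{\mathsf T}$ and $U_1=(1-0.05x)V_{\rm ref}$. Let $W$ be $UU^{\mathsf H}$ with $\varepsilon>0$ added to both diagonal entries of bus 1. The balance equations become $x(1-0.05x)=\frac12+20\varepsilon$, and we take the smaller root. Since $W_{11}\succ0$, a large $\rho_1$ makes $\mathbf M(1)\succeq0$.

As $\varepsilon\to0$, the matrix $W$ tends to rank 1 and the loss $2x-1$ tends to about $0.0263$. The standard relaxation thus understates the loss by over a quarter at points that would pass a numerical rank test on $W$. Theorem 1 excludes this behavior for (8).

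## VII. Discussion and Future Work

Theorem 2 is a light-loading result, and its constants are conservative. Feeders with strongly inductive lines have small $\theta$ under loss minimization and may fall outside it. We have not run simulations on the IEEE feeders. When voltage limits bind, Assumption 2(b) must be checked from the dual solution.

Theorem 4 settles the exponent of $D$ but not the dependence on $\theta$. Its cost couples different leaves, and we do not determine whether hardness persists for separable costs.

## VIII. Conclusion

Coupling each delta device to the slack bus through (7) turns the conditional recovery theorem of [1] into an exactness theorem whose hypotheses can be checked in advance. No convex description of the device in the variables $\mathbf M(j)$ alone achieves this. The nonconvexity that remains for controllable delta devices has order $D^3$. Curvature of that order removes it, and without such curvature it is NP-hard to resolve.
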